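\documentclass[twocolumn,amsmath,amssymb]{revtex4-2}

\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Firing Rate of a Spiking Neuron with Correlated Input: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A short proof is given of the formulas of Moreno, de la Rocha, Renart
and Parga for the long-run rate of a leaky integrate-and-fire (LIF)
neuron. The input is Gaussian, with a white part and an exponential
correlation of magnitude $\alpha>-1$ and time scale $\tau_c$. The
Fokker-Planck (FP) equation is never solved: one balance identity is
applied to four explicit functions. For small $\tau_c$ we obtain the
leading term for all $\alpha>-1$ and the $\sqrt{\tau_c}$ correction to
first order in $\alpha$. For large $\tau_c$ we obtain the rate through
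order $1/\tau_c$. Both remainders are bounded. The published
$1/\tau_c$ coefficient is exact if the input is paused while the neuron
is refractory; if the input keeps running, one factor must be removed.
\end{abstract}

\maketitle

Cortical neurons share many of their afferents, so the current that
drives a cell is seldom white. How the firing rate depends on the size
and duration of the input correlations is therefore a basic question.
For the LIF neuron it was answered by Moreno, de la Rocha, Renart and
Parga \cite{Mor+02}, who found the rate for correlation times much
shorter and much longer than the membrane time constant. Their method
is a formal expansion of a two-dimensional FP equation, whose source
term has to be found together with the solution. The details appeared
in \cite{Mor+08}, along with an extension to strong, slow correlations
that we do not consider. The related problem with no white part in the
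input has been treated with boundary layers and half-range expansions
\cite{Doe+87,Bru+98,Sch+14} and with an integral equation
\cite{Vre+19}. We know of no earlier derivation of the formulas of
\cite{Mor+02} that controls the remainders.

In this letter we prove them without computing a probability density.
The tools are It\^o's formula, Taylor's formula and elementary
inequalities. We show that: 1) the small $\tau_c$ formula, whose
correction term is of first order in the correlation magnitude, holds
for correlations of either sign, and for any refractory time once one
term is added; 2) the large $\tau_c$ formulas for the rate and, in the
weak sense, for the escape current hold as published when the input is
paused during the refractory time, as it is in the FP problem from
which they were derived; and 3) for an input that is not paused they
hold after the factor $1-\nu_0\tau_{ref}$ is replaced by one.

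\vspace{0.3cm}
\noindent
{\bf The neuron and its input.}
Time is measured in units of the membrane time constant. The potential
obeys $\dot V=-V+I(t)$ until it reaches the threshold $\Theta$. The
neuron then spikes and is held at $H<\Theta$ for a refractory time
$r=\tau_{ref}\geq0$. The current is Gaussian, with mean $\mu$ and
covariance
\begin{equation}
\sigma_w^2\Big[\delta(t-t')+\frac{\alpha}{2\tau_c}
e^{-|t-t'|/\tau_c}\Big],
\end{equation}
where $\sigma_w>0$ and $\alpha>-1$. As in \cite{Mor+02}, put
$k=\sqrt{\tau_c}$ and $\beta=\sqrt{1+\alpha}-1$, so that
$\alpha=\beta(2+\beta)$, and realize the current as
$I=\mu+\sigma_w\eta+\sigma_w\beta z/(\sqrt2k)$. Here $\eta$ is a unit
white noise and $z$ is a filtered copy of it. With
$x=\sqrt2(V-\mu)/\sigma_w$ the equations are
\begin{equation}
\dot x=-x+\frac{\beta z}{k}+\sqrt2\,\eta,\qquad
\dot z=-\frac{z}{k^2}+\frac{\sqrt2}{k}\,\eta .
\label{sde}
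\end{equation}
Threshold and reset become $\theta=\sqrt2\hat\Theta$ and
$h=\sqrt2\hat H$, where $\hat\Theta=(\Theta-\mu)/\sigma_w$ and
$\hat H=(H-\mu)/\sigma_w$. We start from $x(0)=h$ with $z$ stationary.
Thus $z(t)$ always has the standard normal density $\phi$, and we write
$\bar g=\int g\phi\,dz$. Spikes cannot accumulate, since each requires
a passage from $h$ to $\theta$ and the integrated input is continuous.

Let $t_j$ be the spike times, and let $a(t)$ be $0$ while the neuron is
refractory and $1$ otherwise. Define
\begin{align}
\av{F}&=\lim_{T\to\infty}\frac1T\,\E\int_0^T a\,F(x,z)\,dt,\nonumber\\
J[g]&=\lim_{T\to\infty}\frac1T\,\E\sum_{t_j\leq T}g(z(t_j)).
\label{averages}
\end{align}
Then $J[g]$ is the escape current integrated against $g$, and the
firing rate is $\nu_{out}=J[1]$. For $g\geq0$ we have
$\av{g}\leq\bar g$. No ergodic theorem is needed. For given parameters
the proof uses finitely many averages, all bounded in $T$, and the
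limits may be taken along any sequence on which these converge. Our
estimates do not depend on the sequence, so they hold for every limit
point. The initial state enters only through terms divided by $T$, so
they also hold in any steady state with finite voltage moments.

In this model $z$ evolves during the refractory time, and we say that
the input is {\it running}. In the FP problem solved in \cite{Mor+02}
for large $\tau_c$, the escape current is reinjected at unchanged $z$
and $r$ appears only in the normalization. We call that input
{\it paused}. Its trajectories are those of the neuron with $r=0$, with
a dead time inserted after each spike. Normalizing by the mean elapsed
time, as in \cite{Mor+02}, its current is
\begin{equation}
J=\tilde J/(1+r\tilde\nu_{out}),
\label{paused}
\end{equation}
where a tilde marks a quantity computed at $r=0$.

\vspace{0.3cm}
\noindent
{\bf The two expansions and their proof.}
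Let $R(t)=\sqrt{\pi/2}\,e^{t^2}(1+{\rm erf}\,t)$, and define $U$ by
$U(0)=0$ and
\begin{equation}
U'(x)=\int_0^\infty e^{ux-u^2/2}\,du=R(x/\sqrt2).
\label{U}
\end{equation}
Integration by parts gives $U''-xU'=1$. The classical rates
\cite{Sie51,Ric77} for white noise of variance $\sigma_w^2$ and
$(1+\alpha)\sigma_w^2$ are given by
\begin{align}
\nu_0^{-1}&=r+U(\theta)-U(h),\nonumber\\
\nu_{eff}^{-1}&=r+U\Big(\frac{\theta}{1+\beta}\Big)
-U\Big(\frac{h}{1+\beta}\Big).
\end{align}
We also need
\begin{align*}
R_1&=U'(\theta)-U'(h)=R(\hat\Theta)-R(\hat H),\\
R_2&=U''(\theta)-U''(h)
=\sqrt2\,[\hat\Theta R(\hat\Theta)-\hat HR(\hat H)].
\end{align*}

{\it Theorem}. Fix $\mu$, $\sigma_w$, $H$ and $\Theta$. The following
estimates are uniform for $\alpha$ and $r$ in compact subsets of
$(-1,\infty)$ and $[0,\infty)$.

(a) For the running input, as $\tau_c\to0$,
\begin{align}
\nu_{out}={}&\nu_{eff}-\alpha\sqrt{\tau_c}\,\nu_0^2
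\big[R(\hat\Theta)-e^{-r/\tau_c}R(\hat H)\big]\nonumber\\
&+O\big(\alpha^2\sqrt{\tau_c}+|\alpha|\tau_c\big).
\label{small}
\end{align}

(b) Let $\lambda=1-\nu_0r$ for the paused input and $\lambda=1$ for the
running input. As $\tau_c\to\infty$,
\begin{gather}
\nu_{out}=\nu_0+\frac{\alpha Q}{\tau_c}+O(\tau_c^{-3/2}),
\label{large}\\
Q=\nu_0^2\Big[\frac{\nu_0R_1^2}{\lambda}-\frac{R_2}{2}\Big].\nonumber
\end{gather}
More generally, for each smooth $g$ whose derivatives of all orders
grow at most polynomially, $J[g]=\int g\,j\,dz+O(\tau_c^{-3/2})$, where
\begin{align}
j(z)=\phi(z)\Big[&\nu_0+\frac{(2+\beta)\nu_0^2R_1}
{\lambda\sqrt{\tau_c}}\,z+\frac{\alpha Q}{\tau_c}\nonumber\\
&+\frac{(2+\beta)^2Q}{\lambda\tau_c}\,(z^2-1)\Big].
\label{current}
\end{align}

At fixed $r>0$ the exponential term in eq.~(\ref{small}) is absorbed by
the remainder, which leaves eq.~(10) of \cite{Mor+02}. For the paused
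input, eqs.~(\ref{large}) and (\ref{current}) are eqs.~(14) and (13) of
that paper, whose constant is $C=\alpha Q$.

\vspace{0.2cm}
{\it The balance identity}. The generator of eqs.~(\ref{sde}) is
\begin{equation}
\G=A_x+k^{-1}D\,\partial_x+k^{-2}A_z,
\label{gen}
\end{equation}
where $A_u=\partial_u^2-u\partial_u$ and $D=\beta z+2\partial_z$. The
transition operator of $z$ is
$P_tg(z)=\E\,g(\rho z+\sqrt{1-\rho^2}\,Z)$, with $\rho=e^{-t/\tau_c}$
and $Z$ standard normal. We measure growth with the weight
\[
w(z)=e^{z^2/5}.
\]
Since $(\rho z+\sqrt{1-\rho^2}\,Z)^2\leq z^2+Z^2$, we have
$P_tw\leq\bar w\,w\leq2w$. Call a $C^2$ function on $\{x\leq\theta\}$
{\it admissible} if it and its derivatives up to second order are
bounded by $w(z)$ times a polynomial in $|x|$ and $|z|$. The letter $K$
denotes constants that may change from line to line.

{\it Lemma}. For the running input, $J[w]$ and all the moments
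$\av{|x|^n}$ are finite, and they are bounded uniformly for $k\geq1$
and bounded $\alpha$. For admissible $F(x,z)$ and $g(z)$,
\begin{align}
\av{\G F}&=J\big[F(\theta,\cdot)-P_rF(h,\cdot)\big],
\label{balance}\\
\av{g}&=\bar g-J\Big[\int_0^rP_tg\,dt\Big].
\label{marginal}
\end{align}

Identity (\ref{balance}) is the weak form of the FP equation. In
queueing theory such identities are called basic adjoint relationships,
and their use with exponential test functions is well established
\cite{Miy23}.

{\it Proof}. By It\^o's formula, the increment of $aF$ over $(S,T]$ is
the increment of a local martingale plus
\begin{align}
\int_S^Ta\,\G F\,dt&-\sum_{S<t_j\leq T}F(\theta,z(t_j))\nonumber\\
&+\sum_{S<t_j+r\leq T}F(h,z(t_j+r)).
\label{ito}
\end{align}
First take $F=v^n$, with $v=(h-x)_+$ and $n\geq3$. Both sums vanish,
$aF=F$, and by Young's inequality
\begin{align*}
\G F&=-nv^n+n(h-\beta z/k)v^{n-1}+n(n-1)v^{n-2}\\
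&\leq-F+K(1+|z|^n).
\end{align*}
Localization and Fatou's lemma, applied to $e^tF$, give
$\sup_t\E F\leq K$. As $x\leq\theta$, every moment of $x$ is bounded in
time. Since $w^2\in L^{6/5}(\phi)$, H\"older's inequality now shows,
for every admissible $F$, that the local martingale is square
integrable and that $\E|F|$ and $\E|\G F|$ are bounded in time.

Next take $F=(x-h)_+^3\,g(z)$ with $g\geq0$ admissible. The second sum
in (\ref{ito}) vanishes, so
\begin{equation}
\E\sum_{S<t_j\leq T}g(z(t_j))\leq K(1+T-S).
\label{count}
\end{equation}
These constants involve $k$ and $\beta$ only through upper bounds on
$1/k$ and $|\beta|$, which proves the first assertion.

For a general admissible $F$, take expectations in (\ref{ito}) with
$S=0$. The strong Markov property of $z$ at $t_j$ replaces
$F(h,z(t_j+r))$ by $P_rF(h,\cdot)$ evaluated at $z(t_j)$. By
(\ref{count}), the spikes in $(T-r,T]$ contribute $O(1)$. Dividing by
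$T$ gives (\ref{balance}). The same conditioning gives
(\ref{marginal}), on removing the intervals $[t_j,t_j+r)$ from
$\E\int_0^Tg(z)\,dt=T\bar g$. \hfill$\square$

\vspace{0.2cm}
{\it Short correlation times ($\tau_c\ll1$)}. The idea is that a linear
combination of $x$ and $z$ is driven by white noise alone. This reduces
the rate to $J[z]$, which an exponential test function then determines.
Throughout, $k$ is small and constants are independent of $k$, $\alpha$
and $r$.

Step 1: a bound at the threshold. Let $q$ be the positive root of
$(1+\alpha)q^2-k\theta q=1$, and set
\[
\xi=q(\theta-x)/k\geq0,\quad b=\beta q,\quad m=2(1+\beta)q .
\]
Then $q=(1+\beta)^{-1}+O(k)$, $b=O(|\alpha|)$ and $m=2+O(k)$. From
eq.~(\ref{gen}) and the equation for $q$,
\begin{gather*}
\G\big(e^{-\xi}g(z)\big)=e^{-\xi}\big(k^{-2}\M g+\xi g\big),\\
\M=A_z+qD+1-\alpha q^2 .
\end{gather*}
Since $b^2+2qb=\alpha q^2$, for any $f(z)$ we have
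\begin{equation}
\M(e^{bz}f)=e^{bz}\big[f''+(m-z)f'+f\big].
\label{M}
\end{equation}
For $F=e^{-\xi}g$ the balance identity reads
\begin{equation}
J[g]-\gamma J[P_rg]=k^{-2}\av{e^{-\xi}\M g}+\av{\xi e^{-\xi}g},
\label{layer}
\end{equation}
where $\gamma=e^{-q(\theta-h)/k}=O(k)$.

Now $\M w=[-\frac{6}{25}z^2+O(1+|z|)]\,w$, so $\M w+1$ is negative
outside a fixed interval. Hence $\M w+1\leq K_0e^{bz}$ everywhere, for
some constant $K_0>0$. Take $g=w-K_0e^{bz}$. By eq.~(\ref{M}) with
$f=1$ we have $\M g\leq-1$. Also $w/2-K\leq g\leq w$. The left side of
(\ref{layer}) is thus at least $(\frac12-2\gamma)J[w]-K\nu_{out}$, and
the right side is at most $\bar w-k^{-2}\av{e^{-\xi}}$. Therefore
\begin{equation}
J[w]+k^{-2}\av{e^{-\xi}}\leq K(1+\nu_{out}).
\label{apriori}
\end{equation}

Step 2: the rate in terms of $J[z]$. Put
\[
y=\frac{x+cz}{1+c/k},\qquad c=\frac{\beta k}{1-k^2}.
\]
Eqs.~(\ref{sde}) give exactly $\dot y=-y+\sqrt2\,\eta$, so
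$\G U(y)=1$. By eq.~(\ref{U}), $U'$ and $U''$ are positive, increasing
and at most $Ke^{y^2}$. They are therefore $O(\sqrt w)$ on the range
$y\leq K(1+k|z|)$, which covers $x\leq\theta$, and $U(y)$ is
admissible. For $x=\theta$ or $x=h$,
\[
y=\frac{x+\beta kz}{1+\beta}+O\big(|\alpha|k^2(1+|z|)\big),
\]
and Taylor's formula gives
\[
U(y)=U\Big(\frac{x}{1+\beta}\Big)
+\frac{\beta kz}{1+\beta}\,U'\Big(\frac{x}{1+\beta}\Big)
+O(|\alpha|k^2w).
\]
Insert this in (\ref{balance}). The left side is
$\av{1}=1-r\nu_{out}$ by (\ref{marginal}), and
$P_rz=e^{-r/\tau_c}z$. We obtain
\begin{equation}
1=\frac{\nu_{out}}{\nu_{eff}}+kB\,J[z]+O\big(|\alpha|k^2J[w]\big),
\label{rate}
\end{equation}
where
\begin{align*}
B&=\frac{\beta}{1+\beta}\Big[U'\Big(\frac{\theta}{1+\beta}\Big)
-e^{-r/\tau_c}U'\Big(\frac{h}{1+\beta}\Big)\Big]\\
&=\frac\alpha2\big[R(\hat\Theta)-e^{-r/\tau_c}R(\hat H)\big]
+O(\alpha^2).
\end{align*}
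Together, (\ref{apriori}) and (\ref{rate}) give
$|1-\nu_{out}/\nu_{eff}|\leq K|\alpha|k(1+\nu_{out})$. So $\nu_{out}$,
which is finite by the Lemma, stays bounded as $k\to0$. It follows that
$J[w]=O(1)$, that $\av{e^{-\xi}}=O(k^2)$, and that $\nu_{out}$, like
$\nu_{eff}$, equals $\nu_0+O(|\alpha|)$.

Step 3: the value of $J[z]$. Take $g=(z-m)e^{bz}$ in (\ref{layer}). By
eq.~(\ref{M}), $\M g=0$. The Cauchy-Schwarz inequality and
$\xi^2e^{-\xi}\leq1$ then give
\[
|J[g]|\leq K\gamma J[w]
+\av{e^{-\xi}}^{1/2}\big(\overline{g^2}\big)^{1/2}=O(k).
\]
Since $|g-(z-2)|\leq K(k+|\alpha|)w$, we conclude that
\begin{equation}
J[z]=2\nu_0+O(k+|\alpha|).
\label{two}
\end{equation}
Substituting in (\ref{rate}) and multiplying by $\nu_{eff}$ proves (a).
\hfill$\square$

\vspace{0.2cm}
{\it Long correlation times ($\tau_c\gg1$)}. Put $\epsilon=1/k$ and
consider first the running input. In eq.~(\ref{gen}) the operator
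$\epsilon D$ stands where a constant added to the drift of $x$ would
stand. This suggests testing with the Taylor polynomial of
$U(x-\epsilon D)g$, corrected for the motion of $z$ as in the perturbed
test function method \cite{Kus84}. For $g$ as in (b), let
\begin{equation}
F=Ug-\epsilon U'Dg+\epsilon^2\big(\tfrac12U''D^2g-WA_zg\big),
\label{F}
\end{equation}
where $W(0)=0$ and
$W'(x)=\int_0^\infty U(x-u)e^{ux-u^2/2}du$. On $x\leq\theta$, the
functions $U$ and $W$ and their derivatives grow at most polynomially,
so $F$ is admissible. We have
\[
A_xU=1,\quad A_xU'=U',\quad A_xU''=2U'',\quad A_xW=U .
\]
The middle two relations follow by differentiating the first; they are
the ladder relations used for densities in \cite{Sch+14}. The last
follows from $W'=e^{x^2/2}\int_{-\infty}^xU(v)e^{-v^2/2}dv$. They make
the terms of order $\epsilon$ and $\epsilon^2$ in $\G F$ cancel, so
$|\G F-g|$ is at most $\epsilon^3$ times a fixed polynomial in $|x|$
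and $|z|$. By the Lemma, $\av{\G F}=\av{g}+O(\epsilon^3)$.

Integrating $\partial_tP_tg=\epsilon^2P_tA_zg$ twice gives
$P_tg=g+\epsilon^2tA_zg+O(\epsilon^4w)$ for $t\leq r$, and likewise for
$Dg$, $D^2g$ and $A_zg$. Since $J[w]=O(1)$, eqs.~(\ref{balance}) and
(\ref{marginal}) become
\begin{align}
\bar g={}&\nu_0^{-1}J[g]-\epsilon R_1J[Dg]
+\tfrac12\epsilon^2R_2J[D^2g]\nonumber\\
&+\epsilon^2\kappa J[A_zg]+O(\epsilon^3),
\label{recursion}
\end{align}
with $\kappa=r^2/2-rU(h)-W(\theta)+W(h)$.

This holds for every $g$ in a class that is closed under $D$ and $A_z$,
so it can be iterated. At lowest order it says
$J[g]=\nu_0\bar g+O(\epsilon)$. Hence
$J[D^2g]=\nu_0\overline{D^2g}+O(\epsilon)$, and $J[A_zg]=O(\epsilon)$
because $\overline{A_zg}=0$. Applied to $Dg$, it then gives
$J[Dg]=\nu_0\overline{Dg}+\epsilon\nu_0^2R_1\overline{D^2g}
+O(\epsilon^2)$. Returning to (\ref{recursion}),
\begin{equation}
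J[g]=\nu_0\bar g+\epsilon\nu_0^2R_1\overline{Dg}
+\epsilon^2Q\,\overline{D^2g}+O(\epsilon^3),
\end{equation}
with $\lambda=1$ in $Q$. Gaussian integration by parts yields
\begin{align*}
\overline{Dg}&=(2+\beta)\,\overline{zg},\\
\overline{D^2g}&=\alpha\bar g+(2+\beta)^2\,\overline{(z^2-1)g}.
\end{align*}
This proves (\ref{current}) for the running input, and $g=1$ gives
(\ref{large}).

For the paused input, let $\lambda=1-\nu_0r$ and use the result just
proved at $r=0$. There $\tilde\nu_0=\nu_0/\lambda$ and
$\tilde Q=Q/\lambda^2$, so
\[
(1+r\tilde\nu_{out})^{-1}=\lambda-r\alpha Q\epsilon^2+O(\epsilon^3).
\]
Multiply $\tilde J$ by this factor, as eq.~(\ref{paused}) requires. The
terms in $z$ and $z^2-1$ are those of (\ref{current}), and the constant
term is
$\nu_0+\alpha Q\epsilon^2(1-r\nu_0)/\lambda=\nu_0+\alpha Q\epsilon^2$.
This proves (b). \hfill$\square$

\vspace{0.3cm}
\noindent
{\bf Discussion and comparison with earlier results.}
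The proof identifies the origin of the $\sqrt{\tau_c}$ term. By
eq.~(\ref{two}), when $k$ and $\alpha$ are small the mean of $z$ at a
spike is close to $2$. The white noise variable $y$ therefore meets a
threshold that is displaced, on average, by about
$2\beta k\simeq\alpha k$. Its reset is displaced by the fraction
$e^{-r/\tau_c}$ of this amount that survives the refractory time.

Two observations made by simulation in \cite{Mor+02} are explained by
eq.~(\ref{small}). The first is that the small $\tau_c$ formula, derived
there for $\alpha\geq0$, also describes negative correlations; the sign
of $\alpha$ plays no part above. The second is that it remains accurate
at $\tau_{ref}=0$, although it was derived for $\tau_{ref}\gg\tau_c$.
At $\tau_{ref}=0$ the correct coefficient is $R(\hat\Theta)-R(\hat H)$.
In Fig.~1 of that paper $\hat\Theta\simeq1.26$ and $\hat H\simeq-5.64$,
so the second term is only about one percent of the first.

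For the running input, the correction in eq.~(\ref{large}) can be
written as $(\alpha\sigma_w^2/4\tau_c)\,\partial_\mu^2\nu_0$. When
$\alpha>0$ this is what one gets, at this order, by averaging the white
noise rate over a static fluctuation of $\mu$ with variance
$\alpha\sigma_w^2/2\tau_c$, in agreement with the adiabatic picture
\cite{Mor+04}. Pausing the input prolongs the values of $z$ at which the
neuron fires most, and this changes the rate at the same order
$1/\tau_c$. The condition $\tau_{ref}\ll\tau_c$ is thus not enough to
make the two coefficients agree. They coincide at $\tau_{ref}=0$, the
value used in the simulations of \cite{Mor+02}.

Our results concern long-run rates in the two limits. The interpolation
at intermediate $\tau_c$ and the transient responses, which
\cite{Mor+02} tests by simulation, are not treated here.

\end{document}
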